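# Single-Timescale Best-Response-Based Learning in Two-Player Zero-Sum Games: The Critical Stepsize Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In payoff-based smoothed best-response learning, each player updates a $q$-function with stepsize $\alpha_k$ and a policy with stepsize $c\alpha_k$. Chen, Zhang, Mazumdar, Ozdaglar and Wierman proved convergence in zero-sum matrix games when $c$ is below roughly $e^{-6/\tau}$, where $\tau$ is the softmax temperature. We determine how small $c$ has to be. For games with between $1/\tau$ and $e^{o(1/\tau)}$ actions, the critical ratio is $e^{-(2+o(1))/\tau}$. Below it, we prove improved finite-sample bounds. Above it, we construct games in which, with positive probability, the Nash gap stays above a constant forever. This happens even though a polynomially small ratio makes the regularized equilibrium locally stable in every game. For stochastic games, we show that value iteration with smoothed best response (VI-SBR) also needs an exponentially small ratio. There the failure has probability tending to one, from the prescribed initialization.

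## 1 Introduction

A player who sees only its own payoffs has two things to learn: what each action is worth, and how often to play it. The algorithm of Leslie and Collins (2003) keeps a running estimate for each action and moves the policy toward the softmax of these estimates. Their analysis makes the policy infinitely slower than the estimates in the limit.

Chen et al. (2024) showed that a constant stepsize ratio $c$ is enough in zero-sum games, and obtained finite-sample bounds on a single timescale. Their constant is very small, however. It must satisfy $c\le\tau\ell_\tau^3/32$, where $\ell_\tau\approx e^{-2/\tau}/m$ is the smallest probability that the softmax can give to one of $m$ actions.

We ask whether this exponential separation belongs to the proof or to the algorithm. There is good reason to suspect the proof. A rarely played action has an outdated estimate, but it also has almost no effect on anyone's payoff. Indeed, we show that $c<2\tau^3/m$ always gives local stability. Globally, the separation turns out to be necessary. We prove the following.

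- **Two-Player Zero-Sum Matrix Games.** The algorithm converges whenever $c\le\tau^2\ell_\tau/(12\sqrt m)$. This also lowers the dependence of its sample complexity on $\ell_\tau$ from $\ell_\tau^{-7}$ to $\ell_\tau^{-2}$. Conversely, for every $c$ between $e^{-(2-\delta)/\tau}$ and a small constant, it fails in a game with at most $\frac12\log(1/c)$ actions per player. The two exponents match.
- **Two-Player Zero-Sum Stochastic Games.** For every $c\in[e^{-1/(50\tau)},\tau^{10}]$ with $\tau$ small, there is an ergodic game with discount factor $1/2$ in which VI-SBR returns a policy with Nash gap at least $1/15$. The probability of this event tends to one as the stepsizes shrink.
- **Technical Contributions.** The upper bound rests on an exact drift identity in which $\ell_\tau$ does not appear. The lower bound turns an outdated estimate into a delay of controlled length, and uses a cycle of such delays to sustain an endless chase.

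### 1.1 Related Literature

**Zero-Sum Matrix Games.** The closest work is Chen et al. (2024). To our knowledge, it gives the largest ratio previously known to suffice for this algorithm, and no exponential necessary condition was known. Our upper bound follows their plan of adding a policy drift to a $q$-function drift, with the Lyapunov function of Hofbauer and Hopkins (2005).

Leslie and Collins (2005) equalize the update rates of the estimates by importance weighting. With that modification, Faizal et al. (2024) obtain guarantees at a ratio polynomial in $\tau$. We borrow their expression of the regularized gap as a KL divergence, and their observation that an incremental policy can lose probability mass only gradually. Our result shows that the original update, unlike theirs, cannot be made globally convergent by a polynomial ratio.

Unequal update rates are known to cause oscillations of $Q$-learning in the prisoner's dilemma (Banchio and Mantegazza, 2023; Goll et al., 2025). That game is not zero-sum, and those learners have no separate slow policy.

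**Zero-Sum Stochastic Games.** Sayin et al. (2021) and Donmez et al. (2026) prove asymptotic convergence of best-response-type learning using importance weights and several timescales. Log-barrier methods attain a last-iterate rate of $\tilde{\mathcal O}(t^{-1/4})$ in matrix games (Fiegel et al., 2026) and in stochastic games (Zhang, 2026). These results concern other algorithms and do not decide the question studied here.

**Organization.** Sections 2 and 3 state the results for matrix games and stochastic games. Section 4 proves the main lower bound, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Two-Player Zero-Sum Matrix Games

Each player $i\in\{1,2\}$ has at most $m\ge2$ actions and a payoff matrix $R_i$ with entries in $[-1,1]$, where $R_2=-R_1^\top$. Fix $\tau\in(0,1]$. Let $\sigma_\tau(u)\propto e^{u/\tau}$ be the softmax, let $\Phi(u)=\tau\log\sum_ae^{u(a)/\tau}$, and let $\nu$ be the Shannon entropy. The Nash gap and its regularized version are
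$$\mathrm{NG}(\pi)=\sum_i\max_a[R_i\pi^{-i}](a),\qquad \mathrm{NG}_\tau(\pi)=\sum_i\big[\Phi(R_i\pi^{-i})-\tau\nu(\pi^i)\big].$$
They differ by at most $2\tau\log m$. The unique zero of $\mathrm{NG}_\tau$ is the *Nash distribution*.

### 2.1 Algorithm

**Algorithm 1** (player $i$, with $\alpha_k\in(0,1)$ and $\beta_k=c\alpha_k$). For $k=0,1,\dots$:

1. Set $\pi^i_{k+1}=\pi^i_k+\beta_k(\sigma_\tau(q^i_k)-\pi^i_k)$.
2. Play $A^i_k\sim\pi^i_{k+1}$, independently of the opponent.
3. Set $q^i_{k+1}(a)=q^i_k(a)+\alpha_k\mathbf 1\{a=A^i_k\}\big(R_i(A^i_k,A^{-i}_k)-q^i_k(a)\big)$.

Let $\ell_\tau=[(m-1)e^{2/\tau}+1]^{-1}$. Call $(\pi,q)$ *admissible* if $\|q^i\|_\infty\le1$ and $\min_a\pi^i(a)\ge\ell_\tau$ for both players. Both updates are convex combinations, so they preserve admissibility. The *standard* initialization has uniform policies and $q^i_0=0$. Stepsizes are *Robbins–Monro* if $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

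**Definition 2.1.** The *critical ratio* $c_*(m,\tau)$ is the supremum of all $\bar c\le1$ with the following property. For every $c\in(0,\bar c]$, every game as above, and all Robbins–Monro stepsizes, Algorithm 1 from the standard initialization satisfies $\mathrm{NG}_\tau(\pi_k)\to0$ almost surely.

### 2.2 Finite-Sample Analysis Below the Critical Ratio

**Theorem 2.2.** Let $c\le\tau^2\ell_\tau/(12\sqrt m)$, and start from any admissible point.

1. With constant stepsizes $\alpha$ and $\beta=c\alpha$,
$$\mathbb E[\mathrm{NG}_\tau(\pi_K)]\le\frac{8\sqrt m}{\tau}(1-\beta)^K+\frac{12\alpha}{\tau^3\ell_\tau}.$$
2. With $\alpha_k=\alpha/(k+h)$, where $c\alpha\ge2$ and $h>\alpha$,
$$\mathbb E[\mathrm{NG}_\tau(\pi_K)]\le\frac1{K+h}\max\Big\{\frac{8h\sqrt m}{\tau},\frac{24\alpha}{\tau^3\ell_\tau}\Big\}.$$
3. With Robbins–Monro stepsizes, $\mathrm{NG}_\tau(\pi_k)\to0$ almost surely.

The proof is in Appendix A. By part 1, $\tilde{\mathcal O}(\sqrt m\,\tau^{-5}\ell_\tau^{-2}\epsilon^{-1})$ samples give $\mathbb E[\mathrm{NG}_\tau]\le\epsilon$. The corresponding bound stated by Chen et al. (2024) scales as $\ell_\tau^{-7}$.

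### 2.3 Non-Convergence Above the Critical Ratio

The next theorem is our main result. It is proved in Section 4.

**Theorem 2.3.** For every $\delta\in(0,1)$ there are $c_0,g>0$ such that the following holds. Let $\tau\in(0,1]$ and $e^{-(2-\delta)/\tau}\le c\le c_0$. Then there are a game with $m\le\frac12\log(1/c)$, a nonempty open set of admissible points, and a constant $C$ such that, for all Robbins–Monro stepsizes:

1. From any point of the open set, with probability at least $1-C\sum_k\alpha_k^2$, both $\mathrm{NG}(\pi_k)$ and $\mathrm{NG}_\tau(\pi_k)$ are at least $g$ for every $k$.
2. From any admissible point, including the standard one, with positive probability both gaps are at least $g$ for all large $k$.

If $c\ge e^{-1/(5\tau)}$, both statements hold with $g=1/2$.

In particular, no condition of the form $c\le\mathrm{poly}(\tau/m)$ guarantees convergence. Taking $c=e^{-(2-\delta)\min\{m,1/\tau\}}$ and combining with Theorem 2.2 locates the threshold.

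**Corollary 2.4.** For every $\delta\in(0,1)$, once $\min\{m,1/\tau\}$ is large enough,
$$\frac{\tau^2\ell_\tau}{12\sqrt m}\le c_*(m,\tau)\le e^{-(2-\delta)\min\{m,\,1/\tau\}}.$$
Hence, if $\tau\to0$ and $1/\tau\le m\le e^{o(1/\tau)}$, then
$$c_*(m,\tau)=e^{-(2+o(1))/\tau}=\ell_\tau^{\,1+o(1)}.$$

Linearization cannot detect this threshold. The mean dynamics of Algorithm 1 are
$$\dot\pi^i=\sigma_\tau(q^i)-\pi^i,\qquad c\,\dot q^i=\mathrm{diag}(\pi^i)(R_i\pi^{-i}-q^i).\tag{1}$$

**Proposition 2.5.** If $c<2\tau^3/m$, the rest point of (1) given by the Nash distribution is locally exponentially stable in every game.

The proof is in Appendix B.

## 3 Two-Player Zero-Sum Stochastic Games

The probability that our proof gives in Theorem 2.3(2) is tiny, because noise has to carry the iterates into the bad region. In a stochastic game, the algorithm's own value update can put them there.

Consider a finite zero-sum stochastic game with rewards in $[-1,1]$ and discount factor $\gamma$. Let $U^i(\pi)$ be the discounted return from an initial state $s_0$, and let
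$$\mathrm{NG}(\pi)=\sum_i\Big[\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})-U^i(\pi)\Big].$$

### 3.1 Value Iteration with Smoothed Best Response

VI-SBR (Chen et al., 2024) starts from uniform policies and $q^i=0$, $v_0^i=0$. It runs $T$ loops of $K$ steps along one trajectory. At each step of loop $t$, player $i$ does the following.

1. Apply line 1 of Algorithm 1 at every state, with stepsize $\beta=c\alpha$.
2. Play $A^i_k\sim\pi^i(\cdot\mid S_k)$.
3. Move $q^i(S_k,A_k^i)$ a fraction $\alpha$ of the way to $R_i(S_k,A^i_k,A^{-i}_k)+\gamma v^i_t(S_{k+1})$.

After the loop, the player sets $v^i_{t+1}(s)=\pi^i(s)^\top q^i(s)$ and carries $\pi^i$ and $q^i$ into the next loop. Let $\pi_{\rm out}$ be the final policy.

### 3.2 Failure from the Prescribed Initialization

**Theorem 3.1.** Let $\tau$ be sufficiently small and let $e^{-1/(50\tau)}\le c\le\tau^{10}$. There is a game with $\gamma=1/2$, $\mathcal O(\log(1/\tau))$ states and at most $\frac12\log(1/c)$ actions per player, with the following properties.

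1. Every stationary policy pair induces an irreducible aperiodic chain whose stationary probabilities are $\Omega(1/\log(1/\tau))$.
2. There is $C=C(c,\tau)$ such that, whenever $T\ge2$ and $\beta K\ge C$,
$$\mathbb P\big(\mathrm{NG}(\pi_{\rm out})\ge1/15\big)\ge1-C\,TK\alpha^2.$$

The proof is in Appendix C. For comparison, take $K=\lceil\beta^{-1}\log^2(1/\beta)\rceil$ and $T=\lceil\log(1/\beta)\rceil$, and let $\alpha\to0$. Under the exponentially small ratio required by Chen et al. (2024), their bound on the expected gap tends to $\mathcal O(\tau\log m)$. Under the ratios of Theorem 3.1, the gap is at least $1/15$ with probability tending to one.

## 4 Proof of Theorem 2.3: A Chase Sustained by Outdated Estimates

We first build a game whose mean dynamics rotate forever, even under small perturbations. We then add rows that enlarge its Nash gap. Finally, we transfer the result to the random iterates.

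### 4.1 Introducing the Game

Fix $\eta\in(0,1/100]$, and set
$$\mu=\eta^3/100,\qquad H=\log(2/\mu)\ge19,\qquad B=140H.$$
We work at a temperature $\theta$ and rescale at the end. Throughout, $\theta$ is sufficiently small in terms of $\eta$ alone, and $o(\cdot)$ refers to $\theta\to0$. Put
$$\rho=e^{-(1-\eta)/\theta},\qquad c=\frac{5H\rho}{\theta},\qquad n=\Big\lceil\frac1{5\theta}\Big\rceil,\qquad\text{so that}\quad e^{-1/\theta}\le c\le e^{-(1-2\eta)/\theta}.\tag{2}$$

The matrix $M$ has columns $\mathbb Z_n$, and rows $\mathbb Z_n$ together with a *safe row* $\circ$. Its nonzero entries are
$$M(a,a-1)=1,\qquad M(a,a)=-\eta,\qquad M(\circ,b)=1-\eta.$$
Write $x,y$ for the row and column policies, and $p,q$ for the corresponding estimates. The payoff vectors $u=My$ and $w=-M^\top x$ are
$$u_\circ=1-\eta,\qquad u_a=y_{a-1}-\eta y_a,\qquad w_b=-(1-\eta)x_\circ+\eta x_b-x_{b+1}.$$

The idea is as follows. When row $j$ is played, the column player flees to column $j$, and the row player retreats to the safe row. Row $j+1$ now becomes profitable, but it is sampled with probability only about $\rho$. The ratio $c$ is chosen so that discovering it takes time between $H$ and $B$. By then the column player is concentrated on column $j$, and the next round starts at full strength.

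For any payoff matrix, a *$\zeta$-solution* is an absolutely continuous path, with $x$ and $y$ in their simplices, that satisfies almost everywhere
$$\begin{aligned}\dot x&=\bar x-x,&\bar x&=\sigma_\theta(p+\xi^1),&c\,\dot p_a&=x_a(u_a-p_a+\xi^2_a),\\ \dot y&=\bar y-y,&\bar y&=\sigma_\theta(q+\xi^3),&c\,\dot q_b&=y_b(w_b-q_b+\xi^4_b),\end{aligned}$$
for measurable perturbations with $\|\xi^1\|_\infty,\dots,\|\xi^4\|_\infty\le\zeta$. A solution on a finite interval extends to all times with zero perturbations. We use three facts about $\theta^2$-solutions, each valid for both players.

- **Averaging.** We have $x(t)=e^{-(t-t_0)}x(t_0)+\int_{t_0}^te^{-(t-t')}\bar x(t')\,dt'$. In particular, probabilities decay at rate at most $1$.
- **Invariance.** The estimate $p_a$ cannot leave an interval while $u_a+\xi_a^2$ lies in it.
- **Tracking.** Suppose payoffs and estimates are at most $e^{1/(8\theta)}$ in absolute value. If $x_a\ge e^{-0.7/\theta}$ on $[t-\theta^3,t]$, then $p_a$ is *accurate* at time $t$, meaning $|p_a-u_a|\le2\theta^2$.

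To verify tracking, note that $x_a/c\ge e^{1/(4\theta)}$ and $|\dot u_a|\le2e^{1/(8\theta)}$. Variation of constants then gives
$$|p_a-u_a|\le2e^{1/(8\theta)}\exp\big(-\theta^3e^{1/(4\theta)}\big)+\theta^2+2e^{-1/(8\theta)}\le 2\theta^2.$$

Let $\mathcal U$ be the open set defined by the following conditions, where $2\le a\le n-1$ and $b\in\mathbb Z_n$:
$$\begin{gathered}|p_\circ-(1-\eta)|<4\theta^2,\qquad \tfrac12<p_1<1,\qquad 0<p_0<\tfrac12,\qquad|p_a|<4\theta^2,\\ x_\circ>1-\mu,\qquad x_1>\mu/3,\qquad e^{-0.6/\theta}<x_0<\theta,\qquad x_a<2\rho,\\ -1.1<q_b<-0.7,\qquad y_b>e^{-1/(2\theta)},\qquad y_0>1-\theta^3.\end{gathered}$$

### 4.2 Analysis of the Chase

**Lemma 4.1.** For every $\theta^2$-solution for $M$ that starts in $\mathcal U$, there are times $0=T_1<T_2<\cdots$ with $H\le T_{j+1}-T_j\le B$ such that, throughout *phase* $j$, the interval $[T_j,T_{j+1}]$,
$$y_{j-1}+y_j\ge1-2\mu,\qquad\mu e^{-2B}\le1-x_\circ\le\tfrac14.$$

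*Proof.* Action indices are read modulo $n$. By invariance, $|p_\circ-(1-\eta)|\le4\theta^2$ and $p_a\le1+\theta^2$ at all times. Define
$$\Gamma_j=\frac{\eta^2}2(x_{j-1}+x_j)-2\sum_{a\in\mathbb Z_n\setminus\{j-1,j\}}x_a.$$
We prove two statements by induction on $j$.

- $(E_j)$ At time $T_j$, we have $p_j\ge\frac12$ and $p_a<\frac12$ for all other $a\in\mathbb Z_n$. Also $x_\circ\ge1-\mu$, $y_{j-1}\ge1-\mu$ and $\Gamma_j\ge\mu e^{-B}$.
- $(P_j)$ Phase $j$ has length in $[H,B]$. During it, $x_\circ\ge\frac34$, and $\bar y_{j-1}+\bar y_j\ge1-\theta^3$ except possibly at times $t<\theta^3$.

By averaging, these imply the lemma. Statement $(E_1)$ follows from the definition of $\mathcal U$. Set $T_0=0$, and assume $(E_l)$ for $l\le j$ and $(P_l)$ for $l<j$.

**Step 1: Accurate estimates.** On $[0,T_j]$ we have $x_\circ\ge3/4$, so $w_b\in[-1,-0.74]$ and $q_b\in[-1.1,-0.7]$. Hence $\bar y_b$ and $y_b$ are at least $e^{-1/(2\theta)}$ there. During a further time $B$, $y_b$ loses at most a factor $e^{B}$. So every column estimate is accurate on $[\theta^3,T_j+B]$.

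Let $1\le l\le j$. By $(E_l)$, we have $u_l\ge0.9$ on $[T_l,T_l+\theta]$. There $p_l\ge1/2$, so $\bar x_l\ge e^{-1/(2\theta)-3\theta}/(n+1)$. This gives $x_l(T_l+\theta)\ge e^{-0.6/\theta}$, and therefore
$$p_l\text{ is accurate on }[T_l+2\theta,\;T_l+0.1/\theta].\tag{3}$$
The same holds for $l=0$, by the definition of $\mathcal U$.

**Step 2: Row $j+1$ is dormant.** We claim that
$$|p_{j+1}(T_j)|\le4\theta^2,\qquad x_{j+1}(T_j)\le3\rho.\tag{4}$$
Note that $|u_{j+1}|\le y_j+y_{j+1}$. So the bound $|p_{j+1}|\le4\theta^2$ persists while $y_j+y_{j+1}\le3\theta^3$. By comparison with the safe row, that bound implies $\bar x_{j+1}\le\rho e^{10\theta}\le2\rho$.

Suppose first that $j+1<n$. No earlier phase targets column $j$ or $j+1$, so $y_j+y_{j+1}\le3\theta^3$ on $[0,T_j]$. Then (4) follows from the initial conditions.

Otherwise, let $l=j+1-n$, which labels the same row, and let $t_*=T_l+0.1/\theta$. Phases $l+2,\dots,j-1$ do not target column $j$ or $j+1$. Since $T_{l+2}\le T_l+2B$, on $[t_*,T_j]$ we have
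$$y_j+y_{j+1}\le e^{2B-0.1/\theta}+\theta^3\le3\theta^3.$$
By (3), $|p_{j+1}(t_*)|\le4\theta^2$. Finally, $T_j-T_l\ge(n-2)H\ge2/\theta$, so $x_{j+1}(T_j)\le2\rho+e^{-1.9/\theta}\le3\rho$. This proves (4).

**Step 3: No row is discovered early.** From now on, measure time from $T_j$. Let $T$ be the first time at which $p_a=1/2$ for some $a\in\mathbb Z_n\setminus\{j\}$, or $T=B$ if that is earlier. On $[0,T]$, these rows have total $\bar x$-mass at most $\theta^3$. Hence $\Gamma_j\ge\mu e^{-2B}-2\theta^3$ there.

Compare $w_b$ with the convex combination $(\eta w_{j-1}+(1+\eta)w_j)/(1+2\eta)$. This shows that
$$\max\{w_{j-1},w_j\}-w_b\ge\Gamma_j\qquad\text{for }b\notin\{j-1,j\}.$$
By Step 1, $\bar y_{j-1}+\bar y_j\ge1-\theta^3$ on $[0,T]$, with the exception allowed in $(P_1)$. Thus $u_a\le y_{a-1}\le2\mu$ for $a\in\mathbb Z_n\setminus\{j,j+1\}$. By invariance, the estimates of these rows stay below $1/2$.

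Now consider row $j+1$. As long as $|p_{j+1}|\le\theta$, we have $\bar x_{j+1}\le\rho e^{1+6\theta}\le3\rho$. By (4), it follows that $x_{j+1}\le3\rho$ and $|\dot p_{j+1}|\le4\theta/(5H)$. Hence $|p_{j+1}|<\theta$ on $[0,H]$, and $T\ge H$.

**Step 4: The column player flees and the row player retreats.** On $[2\theta,\eta/4]$,
$$u_j\ge1-(1+\eta)(\mu+\eta/4)\ge1-\eta/2.$$
By (3), $\bar x_j\ge1/2$ there. So $x_j(t)\ge\frac\eta{10}e^{-t}$ for $t\ge\eta/4$. The other rows of $\mathbb Z_n$ have total mass at most $\mu e^{-t}+\theta^3$. Therefore, on $[\eta/4,T]$,
$$\frac{\eta^2}2x_j-2\sum_{a\in\mathbb Z_n\setminus\{j\}}x_a\ge3\mu e^{-t}-2\theta^3\ge\mu e^{-B}.\tag{5}$$
The left side is a lower bound for $\Gamma_{j+1}$, and also for $w_j-w_b$ whenever $b\ne j$. Hence $\bar y_j\ge1-\theta^3$ on $[\eta/4,T]$, and
$$u_j\le1-y_j\le e^{-(t-\eta/4)}+\theta^3.$$

On $[3\eta,T]$ this gives $u_j\le1-2\eta$, so $\bar x_\circ\ge1-2\theta^3$ by (3). Consequently $x_\circ\ge(1-\mu)e^{-3\eta}\ge3/4$ on all of $[0,T]$. Since $e^{-H}=\mu/2$, we also obtain
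$$x_\circ\ge1-\mu,\qquad y_j\ge1-\mu,\qquad p_j<\tfrac12\qquad\text{on }[H,T].\tag{6}$$

**Step 5: Row $j+1$ is discovered in time.** On $[H,T]$ we have $u_{j+1}\ge0.9$ and $p_{j+1}\le1/2$. So $P=p_{j+1}/\theta$ and $X=x_{j+1}/\rho$ satisfy
$$\dot P\ge\frac X{15H},\qquad\dot X\ge\frac{e^P}2-X,\qquad P(H)\ge-1.$$
In particular, $P$ is nondecreasing. Suppose it spends time $d$ in $[l,l+1]$, for an integer $l\ge-1$. Integrating both inequalities, and using $e^{-d}\ge(2-d)/(2+d)$, gives
$$1\ge\frac{e^l}{30H}(d-1+e^{-d})\ge\frac{e^l}{30H}\cdot\frac{d^2}{2+d}.$$
Thus $d\le30He^{-l}+\sqrt{60He^{-l}}$. Summing over $l\ge-1$ yields $T-H\le130H+33\sqrt H\le138H$.

So $T<B$, which forces $p_{j+1}(T)=1/2$. Set $T_{j+1}=T_j+T$. Steps 3 and 4 give $(P_j)$, and Step 3 together with (5) and (6) gives $(E_{j+1})$. ∎

Using the safe row and the uniform column policy as deviations, Lemma 4.1 shows that the Nash gap in $M$ satisfies, at all times,
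$$\mathrm{NG}(x,y)\ge(1-\eta)(1-1/n)(1-x_\circ)\ge\mu e^{-2B}/2.\tag{7}$$

### 4.3 Enlarging the Nash Gap

The column policy is always concentrated on two actions. We now add rows that would exploit this but are never discovered.

For $D\ge4$, let $M^+$ extend $M$ by one row $a^*$ for each $a\in\mathbb Z_n$. This row pays $D$ against columns $a-1$ and $a$, and $-D$ against all others. Let $\mathcal U^+$ be the set where the old coordinates, with $x$ renormalized, lie in $\mathcal U$, and where
$$-D<p_{a^*}<-0.9D,\qquad x_{a^*}<e^{-D/(2\theta)}\qquad(a\in\mathbb Z_n).$$

**Lemma 4.2.** Every $(\theta^2/2)$-solution for $M^+$ that starts in $\mathcal U^+$ has Nash gap at least $0.7D$ at all times.

*Proof.* All estimates below are uniform in $D\ge4$. Let $t^*$ be the first time that some $p_{a^*}$ equals $-D/2$. Before $t^*$, comparison with the safe row shows that $\bar x_{a^*}$ and $x_{a^*}$ are at most $e^{-D/(2\theta)}$. So the new rows have total mass at most $\iota=ne^{-D/(2\theta)}$, and $D\iota=o(\theta^2)$.

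Let $\tilde x$ solve the policy equation with the softmax restricted to the old rows, starting from the renormalized initial value. By averaging, $(1-\iota)\tilde x_a\le x_a\le\tilde x_a$ for every old row. Replacing $x$ by $\tilde x$ therefore gives a $\theta^2$-solution for $M$, and Lemma 4.1 applies up to time $t^*$.

Suppose $t^*<\infty$, with $p_{a^*}(t^*)=-D/2$. Let $L=(D/\theta)^2$. By (2), $|\dot p_{a^*}|\le2De^{-D/(4\theta)}$ before $t^*$. Hence $t^*>2L$, and $p_{a^*}=-D/2+o(\theta)$ on $[t^*-2L,t^*]$. On this interval,
$$\bar x_{a^*}=(1+o(1))\,\omega\,\bar x_\circ,\qquad\omega=e^{-(D/2+1-\eta)/\theta}.$$
Since $e^{-L}=o(\omega)$ and $x_\circ\ge3/4-o(1)$, averaging gives $x_{a^*}\in[\omega/2,2\omega]$ on $I=[t^*-L,t^*]$.

Thus $c\dot p_{a^*}\le4\omega D$ throughout $I$. Outside the phases $j\equiv a-1,a,a+1$, we have $u_{a^*}\le-(1-4\mu)D$, and so $c\dot p_{a^*}\le-\omega D/5$. The exceptional phases occupy at most $3B(L/(nH)+2)=o(L)$ of $I$. Therefore $p_{a^*}(t^*)<p_{a^*}(t^*-L)$, contradicting the definition of $t^*$.

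So $t^*=\infty$. In phase $j$, row $j^*$ earns at least $(1-4\mu)D$, while every $w_b$ is at least $-1-D\iota$. The sum is at least $0.7D$. ∎

### 4.4 From the Mean Dynamics to the Algorithm

We use the standard argument that a robustly trapping, attainable set captures a stochastic approximation with positive probability (Benaïm, 1999). In the next lemma, $M_1$ is any payoff matrix and $M_2=-M_1^\top$.

**Lemma 4.3.** Fix $M_1,\theta,c$ and $\zeta,\ell,Q>0$. There is $\bar\beta>0$ with the following property. Suppose $\beta_k\le\bar\beta$, $\pi_k^i\ge\ell$ and $\|q_k^i\|_\infty\le Q$. Suppose the policies follow line 1 of Algorithm 1 at temperature $\theta$, and
$$q^i_{k+1}=q^i_k+\frac{\beta_k}c\,\mathrm{diag}(\pi^i_{k+1})\big(M_i\pi^{-i}_{k+1}+\chi^i_k-q^i_k\big)+Z^i_{k+1}-Z^i_k,$$
where $Z_0=0$ and $\|\chi_k\|_\infty,\|Z_k\|_\infty\le\zeta/3$. Then some $\zeta$-solution equals $(\pi_k,q_k-Z_k)$ at each time $t_k=-\sum_{l<k}\log(1-\beta_l)$.

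*Proof.* On $[t_k,t_{k+1}]$, let $\pi$ solve $\dot\pi=\sigma_\theta(q_k)-\pi$, and interpolate $q_k-Z_k$ linearly. Then $\pi(t_{k+1})=\pi_{k+1}$. On this interval,
$$\pi(t)=\pi_{k+1}+\mathcal O(\beta_k),\qquad q(t)=q_k-Z_k+\mathcal O(\beta_k),\qquad\frac{\beta_k}{t_{k+1}-t_k}=1+\mathcal O(\beta_k).$$
Since $\pi\ge\ell$, the defining equations hold with perturbations $Z_k+\mathcal O(\beta_k)$ in the softmax and $\chi_k-Z_k+\mathcal O(\beta_k)$ in the estimates. ∎

We also use the following consequence of Robbins and Siegmund (1971). Let $W_k\ge0$ satisfy $\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1-b_k)W_k+e_k$, for deterministic $b_k\in[0,1]$ and $e_k\ge0$ with $\sum b_k=\infty$ and $\sum e_k<\infty$. Then $W_k\to0$ almost surely.

**Proof of Theorem 2.3.** Let $\eta=\delta/100$. For $c\le c_0$ small, choose the small $\theta$ that solves (2). Then $2n+1\le\frac12\log(1/c)$. Put $\lambda=\tau/\theta$.

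*Choice of the game.* Multiplying payoffs, estimates and temperature by $\lambda$ leaves the policies unchanged. So does adding a constant to player 1's payoffs and estimates while subtracting it from player 2's. There are two cases.

- If $c\ge e^{-1/(5\tau)}$, then $D=1/\lambda\ge4$ by (2). Take $R_1=\lambda M^+$. Lemma 4.2 gives a Nash gap of at least $0.7$.
- Otherwise, (2) gives $\frac15\le\lambda\le\frac{2-\delta}{1-2\eta}\le\frac2{1+\eta}$. Take $R_1=\lambda\big(M-\frac{1-\eta}2\big)$, whose entries lie in $[-1,1]$. By (7), the gap is at least $\mu e^{-2B}/10$.

Moreover, $\tau\log m\le2\log\log(1/c)/\log(1/c)$. So for small $c_0$, both gaps are at least $1/2$ in the first case and at least $g=\mu e^{-2B}/20$ in the second. We now work in the unscaled coordinates, and write $\mathcal U$ for $\mathcal U^+$ in the first case.

*A point of $\mathcal U$.* Define, for $2\le a\le n-1$ and every added row $b^*$,
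$$p^\dagger_\circ=1-\eta,\quad p^\dagger_1=1-\eta+\theta\log(\mu/2),\quad p^\dagger_0=0.4,\quad p^\dagger_a=0,\quad p^\dagger_{b^*}=-0.95D.\tag{8}$$
Next define a distribution on action pairs. Give weight $1$ to each pair $(\circ,b)$ and weight $1/9$ to $(2,0)$. Give each remaining row a small positive weight, split between two columns so that its mean payoff is the value in (8). Then normalize.

The conditional mean payoff of each row is given by $p^\dagger$. Let $q^\dagger$ be the vector of conditional mean payoffs of the columns. As the small weights vanish, $q^\dagger_0\to-0.9(1-\eta)$ and $q^\dagger_b\to-(1-\eta)$ for $b\ne0$. So for small enough weights,
$$z^\dagger=\big(\sigma_\theta(p^\dagger),\sigma_\theta(q^\dagger),p^\dagger,q^\dagger\big)\in\mathcal U.$$
After rescaling, $z^\dagger$ satisfies the admissibility inequalities strictly. A small neighborhood of it is the open set of the theorem.

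*Part 1.* Algorithm 1 has the form in Lemma 4.3, with $\chi_k=0$ and $Z$ a martingale whose increments are $\mathcal O(\alpha_k)$. Take $\zeta=\theta^2/2$. By Doob's inequality, $\sup_k\|Z_k\|_\infty\le\zeta/3$ with probability at least $1-C\sum_k\alpha_k^2$. Enlarge $C$ so that this bound is vacuous unless all $\beta_k\le\bar\beta$. Lemmas 4.1–4.3 then give the claim, from any admissible point of $\mathcal U$.

*Part 2.* Feed the updates with independent action pairs from the distribution above. The squared error of each estimate, relative to $(p^\dagger,q^\dagger)$, satisfies the Robbins–Siegmund recursion with $b_k$ proportional to $\alpha_k$ and $e_k=\mathcal O(\alpha_k^2)$. So the estimates converge almost surely. Since $\sum_k\beta_k=\infty$, the whole state converges to $z^\dagger$.

Hence there is a deterministic sequence of action pairs along which the state lies in $\mathcal U$ for all large $k$. Choose such an index $k_0$ with $C\sum_{k\ge k_0}\alpha_k^2<1$. Algorithm 1 plays the first $k_0$ pairs of this sequence with probability at least $\ell_\tau^{2k_0}$. Now apply Part 1 from step $k_0$. ∎

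## 5 Conclusion

In the worst case, single-timescale smoothed best-response learning requires the policy to move about as slowly as the estimate of the least likely action. The critical ratio is $\ell_\tau^{1+o(1)}$ in the range of Corollary 2.4, although a polynomial ratio suffices for local stability.

Our examples are worst-case constructions. They depend on $c$ and $\tau$, they use on the order of $\log(1/c)$ actions, and the constants $c_0$ and $g$ are very small. We have not determined the critical ratio for a fixed number of actions. For stochastic games, the exponent in Theorem 3.1 is not sharp, and its dependence on $\gamma$ remains open.

# Appendices

## A Proof of Theorem 2.2

Fix a step $k$ and omit its index. Primes denote step $k+1$, and $\ell=\ell_\tau$. Define
$$u^i=R_i\pi^{-i},\quad e^i=q^i-u^i,\quad b^i=\sigma_\tau(u^i),\quad s^i=\sigma_\tau(q^i),\quad d^i=s^i-\pi^i,$$
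$$\mathcal D^2=\sum_i\|d^i\|_1^2,\qquad\mathcal E^2=\sum_i\|e^i\|_2^2,\qquad V=\mathrm{NG}_\tau(\pi)=\tau\sum_i\mathrm{KL}(\pi^i\|b^i).$$
For any vectors $u,e$, Hoeffding's lemma gives
$$\Phi(u+e)-\Phi(u)-\langle\sigma_\tau(u),e\rangle=\tau\,\mathrm{KL}\big(\sigma_\tau(u)\,\|\,\sigma_\tau(u+e)\big)\le\frac{\|e\|_\infty^2}{2\tau}.\tag{9}$$
By Pinsker's inequality, it follows that $\|s^i-b^i\|_1\le\|e^i\|_\infty/\tau$.

### A.1 Analysis of the Policies

For each player,
$$-\nu(\pi')=-\nu(\pi)+\beta\langle\log\pi,d\rangle+\mathrm{KL}(\pi'\|\pi).$$
The last term is at most the $\chi^2$-divergence, and hence at most $\beta^2\|d\|_1^2/\ell$. Using (9) and $R_i^\top=-R_{-i}$, we get
$$V'\le V+\beta G+\beta^2\Big(\frac1{2\tau}+\frac\tau\ell\Big)\mathcal D^2,\qquad G=\sum_i\big\langle\tau\log\pi^i-R_ib^{-i},\,d^i\big\rangle.$$

Since $\tau\log b^i-R_i\pi^{-i}$ is a constant vector, the $i$-th term of $G$ equals
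$$\tau\langle\log(\pi^i/b^i),d^i\rangle+\langle R_i(\pi^{-i}-b^{-i}),d^i\rangle.$$
Expand the first inner product into KL divergences. In the second, write $\pi^{-i}=s^{-i}-d^{-i}$ and use $\sum_i\langle R_id^{-i},d^i\rangle=0$. This gives the identity
$$G=-V+\sum_i\Big[-\tau\,\mathrm{KL}(s^i\|\pi^i)+\tau\,\mathrm{KL}(s^i\|b^i)+\big\langle R_i(s^{-i}-b^{-i}),d^i\big\rangle\Big].$$

By Pinsker's inequality and (9),
$$G\le-V-\frac\tau2\mathcal D^2+\frac{\mathcal E^2}{2\tau}+\frac{\mathcal D\mathcal E}\tau\le-V-\frac{3\tau}8\mathcal D^2+\frac5{2\tau^3}\mathcal E^2.$$
Since $\beta\le c\le\tau^2\ell/12$, we have $\beta(\frac1{2\tau}+\frac\tau\ell)\le\tau/8$. Therefore
$$V'\le(1-\beta)V-\frac{\beta\tau}4\mathcal D^2+\frac{5\beta}{2\tau^3}\mathcal E^2.\tag{10}$$

### A.2 Analysis of the $q$-Functions

After the policy update, the estimation error is $\tilde e^i=e^i-\beta R_id^{-i}$, and $\sum_i\|R_id^{-i}\|_2^2\le m\mathcal D^2$. Each action is then sampled with probability at least $\ell$, and its payoff has variance at most $1$. Hence
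$$\mathbb E_k[\mathcal E'^2]\le(1-\alpha\ell)\sum_i\|\tilde e^i\|_2^2+2\alpha^2\le\Big(1-\frac{\alpha\ell}2\Big)\mathcal E^2+\frac{2mc\beta}\ell\mathcal D^2+2\alpha^2.\tag{11}$$
The second step is Young's inequality with parameter $\alpha\ell/2$.

### A.3 Combining the Drift Inequalities

Let $W=V+\kappa\mathcal E^2$, where $\kappa=6c/(\tau^3\ell)$, and add $\kappa$ times (11) to (10). The coefficient of $\mathcal D^2$ is nonpositive, because $c^2\le\tau^4\ell^2/(48m)$. The coefficient of $\mathcal E^2$ is $\kappa-\beta/(2\tau^3)\le\kappa(1-\beta)$, because $c\le\ell/12$. Thus
$$\mathbb E_k[W_{k+1}]\le(1-\beta_k)W_k+\frac{12\alpha_k\beta_k}{\tau^3\ell},\qquad W_0\le2+2\tau\log m+8m\kappa\le\frac{8\sqrt m}\tau.$$

Iterating gives part 1. For part 2, let $A$ be the maximum in the statement and put $t=k+h$. If $\mathbb E W_k\le A/t$, then
$$\mathbb E W_{k+1}\le A\Big(\frac1t-\frac{c\alpha}{2t^2}\Big)\le\frac A{t+1}.$$
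Part 3 follows from the Robbins–Siegmund theorem. ∎

## B Proof of Proposition 2.5

Stack the coordinates of the two players, and let $\pi$ be the Nash distribution. Put
$$\Pi=\mathrm{diag}(\pi),\qquad J=\begin{pmatrix}0&R_1\\R_2&0\end{pmatrix},\qquad S=\Pi^{1/2}J\Pi^{1/2}.$$
The matrix $S$ is skew-symmetric. Each of its two blocks has Frobenius norm at most $1$, so $\|S\|_2\le1$. Let $P$ be the orthogonal projection with diagonal blocks $I-\sqrt{\pi^i}\sqrt{\pi^i}^\top$.

Suppose the linearization of (1) has an eigenvalue $z$ with $\mathrm{Re}\,z\ge0$ and eigenvector $(\Delta\pi,\Delta q)$. The equation for the estimates gives
$$\Delta q=(I-\Lambda)J\,\Delta\pi,\qquad\Lambda=\mathrm{diag}\Big(\frac{cz}{\pi(a)+cz}\Big).$$
So $f=\Pi^{-1/2}\Delta\pi$ is nonzero, and the policy equation becomes
$$\tau(z+1)f=P(I-\Lambda)Sf.$$

Since $\|I-\Lambda\|_2\le1$, we get $|z|\le|z+1|\le1/\tau$. Also $Pf=f$, and $f^*Sf$ is purely imaginary. Taking the real part of the inner product with $f$ gives $\tau\le\|\Lambda S\|_2$. Bounding each block by its Frobenius norm,
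$$\tau^2\le\max_i\sum_a\frac{\pi^i(a)\,c^2|z|^2}{\pi^i(a)^2+c^2|z|^2}\le\frac{mc|z|}2\le\frac{mc}{2\tau}.$$
This contradicts $c<2\tau^3/m$. ∎

## C Proof of Theorem 3.1

The first loop of VI-SBR sees only the immediate rewards. We choose them so that this loop ends in $\mathcal U^+$. The first value update then changes the induced matrix game to $M^+$.

### C.1 The Game

Let $\eta=1/100$, $N=\lceil3\log_2(1/\tau)\rceil$ and $c'=(N+3)c$. Define $\theta$ by (2), with $c'$ in place of $c$. All solutions in this appendix use the ratio $c'$. Set $\lambda=\tau/\theta$ and $D=1/(10\lambda)$. Since $e^{-1/(50\tau)}\le c'\le\tau^9$, (2) gives $4\le D\le1/\tau\le e^{1/(9\theta)}$. With $p^\dagger$ from (8), define on the actions of $M^+$
$$M^0(a,b)=p^\dagger_a+0.1\cdot\mathbf 1\{b\ne0\}.$$

The states are $s_0,s_+,s_-,z_1,\dots,z_N$. Actions matter only at $s_0$.

- At $s_0$, player 1 receives $\lambda M^0(a,b)$. The next state is $s_+$ with probability $\frac12+\lambda(M^+-M^0)(a,b)\in[0.3,0.7]$, and $s_-$ otherwise.
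- At $s_\pm$, player 1 receives $\pm1$, and the next state is $z_1$.
- The states $z_j$ give no reward, and $z_j$ leads to $z_{j+1}$ for $j<N$. From $z_N$, the next state is $z_N$ or $s_0$ with equal probability.

The return time to $s_0$ has mean $N+3$, and its law does not depend on the actions. Together with the self-loop at $z_N$ and the range $[0.3,0.7]$, this gives property 1.

If $x,y$ are the policies at $s_0$, each visit to $s_0$ and the step after it contribute $\lambda x^\top M^+y$ in discounted expectation. So $U^1$ is a fixed multiple, at least $1$, of $\lambda x^\top M^+y$. Since $0.7\lambda D>1/15$, it suffices to show that the final policies at $s_0$ have Nash gap at least $0.7D$ in $M^+$.

### C.2 Analysis of the First Loop

**Lemma C.1.** There is $t_0$ such that every $(\theta^2/2)$-solution for $M^0$, started from uniform policies and zero estimates, lies in $\mathcal U^+$ for all $t\ge t_0$.

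*Proof.* By averaging and tracking, all estimates are accurate on $[\theta^3,0.1/\theta]$. While the column estimates are accurate, we have $\bar y_0\ge1/2$ and $\bar y_b\in[e^{-0.11/\theta},e^{-0.09/\theta}]$ for $b\ne0$. So no $y_b$ can ever fall to $e^{-1/(2\theta)}$, and the column estimates stay accurate forever.

It follows that $1-y_0<\theta^3$ for $t\ge0.1/\theta$. By invariance, $\|p-p^\dagger\|_\infty\le3\theta^2$ from then on. After a further fixed time, averaging gives $x_a=e^{\mathcal O(\theta)}\sigma_\theta(p^\dagger)_a$ for every row. Then
$$q_b=-(1-\eta)-0.1\cdot\mathbf 1\{b\ne0\}+o(1).$$
These bounds imply all the conditions defining $\mathcal U^+$. ∎

### C.3 Analysis of the Value Functions

From here on, constants may depend on $c$ and $\tau$, but not on $\alpha$, $K$ or $T$. Taking $C$ large, we may assume that $\alpha K$ is large and $TK\alpha^2$ is small. By induction, all estimates and values are bounded by $2$ in absolute value. So all action probabilities are at least a constant $\ell>0$.

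In any block of $N+3$ steps, each state-action pair of each player is visited with conditional probability at least $0.15\ell$. Apply Chebyshev's inequality for martingales and a union bound. With probability $1-\mathcal O(T/K)\ge1-\mathcal O(TK\alpha^2)$, every pair is visited at least $\alpha^{-1}\log(4/\tau^3)$ times in every loop.

On this event, every state $s\notin\{s_0,z_N\}$, with its deterministic successor $s'$, satisfies
$$\big|v^i_{t+1}(s)-R_i(s)-\tfrac12v^i_t(s')\big|\le\tau^3.$$
Working backward from $z_N$ gives $|v^i_t(z_1)|\le2^{2-N}+2\tau^3\le6\tau^3$ for all $t$. So for $t\ge1$, the value $v^i_t(s_\pm)$ is within $4\tau^3$ of player $i$'s reward at $s_\pm$.

Let $G^i_t$ be player $i$'s matrix of expected update targets at $s_0$ in loop $t$. Then $G^1_0=\lambda M^0$. For $t\ge1$, the entries of $G^1_t/\lambda$ are within $2\tau^3/\lambda\le\theta^2/6$ of those of $M^+$. The same holds for player 2, with negated transposes.

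### C.4 Analysis of the Markovian Noise

Number all $TK$ steps consecutively, and consider only the iterates at $s_0$. Define
$$F^i_k=\mathrm{diag}(\pi^i_{k+1})\big(G^i_t\pi^{-i}_{k+1}-q^i_k\big).$$
Then $q_{k+1}-q_k$ equals $\alpha\mathbf 1\{S_k=s_0\}F_k$ plus a martingale difference of size $\mathcal O(\alpha)$.

We use the standard Poisson-equation decomposition. Merging $s_+$ with $s_-$ gives an irreducible chain that does not depend on the actions. So there is a bounded function $\psi$ with
$$\mathbf 1\{S_k=s_0\}-\frac1{N+3}=\big(\psi(S_k)-\psi(S_{k+1})\big)+\big(\psi(S_{k+1})-\mathbb E_k\psi(S_{k+1})\big).$$
The vector $F_k$ is known before step $k$. It changes by $\mathcal O(\alpha)$ per step within a loop, and by $\mathcal O(1)$ between loops. Summation by parts therefore gives
$$q_{k+1}=q_k+\frac\beta{c'}F_k+Z_{k+1}-Z_k,\qquad Z_0=0.$$
Here $Z$ is a martingale with increments $\mathcal O(\alpha)$, plus a remainder of size $\mathcal O(T\alpha+TK\alpha^2)=\mathcal O(TK\alpha^2)$. By Doob's inequality, $\max_k\|Z_k\|_\infty\le\lambda\theta^2/6$ with probability $1-\mathcal O(TK\alpha^2)$.

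On this event and the event of Appendix C.3, divide the estimates by $\lambda$ and apply the interpolation of Lemma 4.3. The result is a continuous path that is a $(\theta^2/2)$-solution for $M^0$ during the first loop, and for $M^+$ afterward. The first loop lasts at least $\beta K\ge t_0$, so it ends in $\mathcal U^+$ by Lemma C.1. By Lemma 4.2, every later policy pair at $s_0$ has Nash gap at least $0.7D$ in $M^+$. ∎
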